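# Private PCA on Every Sparsity Pattern: Optimal Rates and the Source of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of $(\epsilon,\delta)$-differentially private (DP) principal component analysis (PCA) when the covariance matrix is supported on a given graph $G$, for every $G$. Let $w(u)$ list the Euclidean norms of a vector $u$ on the closed neighborhoods of $G$. The error attainable from $n$ samples at a leading eigenvector $v$ is governed by
$$\min_u\Big\{\|v-u\|_2+\frac{\|w(u)\|_2}{\sqrt n}+\frac{\|w(u)\|_1}{n\epsilon}\Big\}.$$
Its supremum over the possible eigenvectors is the minimax error, up to logarithmic factors and the dependence on the eigengap. The upper bound is attained in polynomial time. The lower bound holds near every instance, uses Gaussian data, and loses no logarithms.

For bounded degree, constant gap and constant accuracy, the answer becomes combinatorial. The sample complexity is governed by the square root of the size of the largest expander inside $G$, whether or not $G$ is known. Thus bounded-degree planar patterns need only $\mathrm{polylog}(d)$ samples, with no assumption on the eigenvector, while expanders need $\mathrm{poly}(d)$. The latter case answers a question of Kumar, Pandey, Sarkar and Tian.

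## 1 Introduction

Sparsity of the covariance matrix makes non-private PCA nearly dimension-free. If each row of a $d\times d$ covariance has at most $k$ nonzero entries and the eigengap is constant, thresholding recovers the leading eigenvector from $O(k^2\log d)$ samples [BL08].

Kumar, Pandey, Sarkar and Tian [KPST26] asked whether this remains true under differential privacy. They showed that it does if the eigenvector is also sparse, and that otherwise pure DP requires $\Omega(d)$ samples. Their lower bound for approximate DP uses distributions with sub-Gaussian parameter $\sqrt d$, and they left the standard parameterization open. The best upper bound we know of there is $\widetilde O(k^2+k\sqrt d/\epsilon)$, obtained by estimating the whole matrix [Zha26].

These results concern the worst case over all patterns of a given degree. In applications, the zeros of a covariance often come from a particular structure, such as a time axis, a lattice or a network. The hard PCA instances of [KPST26] are built on expanders, and say nothing about such patterns. This leads to two questions.

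*Which sparsity patterns force a curse of dimensionality on private PCA?*

*For a given pattern, what is the optimal error?*

### 1.1 Our results

Let $G$ be a graph on $[d]$, with $d\ge2$, and let $N(i)$ consist of $i$ and its neighbors. A symmetric matrix is *supported on $G$* if its $(i,j)$ entry vanishes whenever $j\notin N(i)$. We write $k:=\max_i|N(i)|$, which may be as large as $d$.

**Model 1 (Patterned covariance).** Fix $G$ and $\gamma\in(0,1]$. We observe $n$ i.i.d. samples from a $1$-sub-Gaussian distribution. Its covariance $\Sigma$ is supported on $G$, satisfies $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\gamma$, and has leading unit eigenvector $v$.

We have rescaled the sub-Gaussian parameter to $1$, so our $\gamma$ is $\gamma\lambda_1/\sigma^2$ in the notation of [KPST26]. Let $\mathcal V(G,\gamma)$ be the set of vectors $v$ that can occur in Model 1. We measure error by $d_\pm(u,v):=\min\{\|u-v\|_2,\|u+v\|_2\}$, which is within a factor $\sqrt2$ of $\sin\angle(u,v)$.

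**Problem 1 (Private PCA).** Let $\epsilon,\delta,\alpha,\beta\in(0,1)$. Return an $(\epsilon,\delta)$-DP unit vector $\hat v$ such that $d_\pm(\hat v,v)\le\alpha$ with probability at least $1-\beta$.

**Definition 1 (Rate functional).** For $u\in\mathbb R^d$, let $w_i(u):=\|u_{N(i)}\|_2$. Define
$$\Psi(u):=\frac{\|w(u)\|_2}{\sqrt n}+\frac{\|w(u)\|_1}{n\epsilon},\qquad R(v):=\min_u\big\{\|v-u\|_2+\Psi(u)\big\},$$
and $R^\star(G,\gamma):=\sup_{v\in\mathcal V(G,\gamma)}R(v)$.

Sampling thus costs the $\ell_2$ norm of $w$, and privacy costs its $\ell_1$ norm. Any part of $v$ that is too expensive may be discarded, at the price of its length.

**The rate for every pattern.** Corollary 1 shows that, for every $G$ without isolated vertices and for $\delta\le\epsilon^2/d$,
$$c\gamma\,R^\star(G,2\gamma)\ \le\ \text{minimax error}\ \le\ \mathrm{poly}\Big(\frac1\gamma\log\frac{nd}{\delta}\Big)\,R^\star(G,\gamma/2).$$
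Both bounds come from statements about individual instances. Theorem 2 shows that near *every* $\Sigma$, every private algorithm has error $\Omega(\gamma R(v))$. Theorem 1 gives one polynomial-time algorithm, knowing $G$ and $\gamma$, whose error is $R(v)$ up to the factor above. It applies as soon as $R$ is mildly small on the possible eigenvectors near $v$. Table 1 gives examples.

**Table 1.** Minimax error for small constant $\gamma$, omitting logarithms and truncation at $1$. See Appendix A.

| Pattern | Sampling term | Privacy term |
|---|---|---|
| Complete graph, or a star | $\sqrt{d/n}$ | $d/(n\epsilon)$ |
| Block diagonal, banded, or a lattice of fixed dimension | $\sqrt{k/n}$ | $k/(n\epsilon)$ |
| Disjoint regular spectral expanders on $s$ vertices each | $\sqrt{k/n}$ | $\sqrt{ks}/(n\epsilon)$ |
| A $k$-clique and a disjoint $3$-regular expander | $\sqrt{k/n}$ | $(k+\sqrt d)/(n\epsilon)$ |

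The third row with $s=d$ gives $n=\Omega(\sqrt{kd}/(\alpha\epsilon))$ for Gaussian data and all small $\alpha$. This settles the open problem of [KPST26].

**Expanders are the only source of the curse.** Let $X(G,h)$ be the largest number of vertices in an induced subgraph with edge expansion at least $h$. Theorem 3 shows that for constant $k,\gamma,\alpha$, there is a constant $h$ such that $\widetilde O(\sqrt{X(G,h)}/\epsilon)$ samples suffice, even if $G$ is unknown. Conversely, for each constant $h$, $\sqrt{X(G,h)}/\epsilon$ samples are necessary at some constant $\gamma$ and $\alpha$.

Consequently, a bounded-degree family of patterns admits $\mathrm{polylog}(d)$ samples at all constant gaps and accuracies if and only if $X(G,h)\le\mathrm{polylog}(d)$ for every constant $h$. This includes all bounded-degree families that exclude a fixed minor.

**Techniques.** For a public $u$, the product $\Sigma u$ can be released with error about $\Psi(u)$. We run a power method that shrinks each iterate in the norm $\Psi$. The main difficulty is initialization, since the support of $v$ is itself private and the degrees may vary widely. We peel $G$ into layers by degree, and show that on one layer the sensitivity of an eigenvector is exactly compensated by its $\ell_1$ norm. For the lower bound, a greedy procedure produces both a vector $u$ and a family of perturbations of $\Sigma$ certifying that $u$ is nearly optimal in Definition 1.

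**Limitations.** We have not optimized the powers of $1/\gamma$ or of the logarithms. Theorem 1 needs to know $G$. Theorem 3 does not, but it is not sharp in $k$.

### 1.2 Related work

**Private PCA.** Dense PCA has been studied in [DTTZ14, LKJO22, CXZ24]. Our iteration descends from the noisy and truncated power methods [HP14, YZ13]. Coherence-based guarantees [HR13, dN25] also adapt to the eigenvector, but they protect single matrix entries, and there spread-out eigenvectors are the easy case. Scaling noise to coordinate variances, with a resulting $\ell_1$ rate, appears in private mean estimation [ALNP24, DJY+24]. Our stability test is an instance of propose-test-release [DL09], with greedy filtering and a ladder of thresholds adapted from [BHS23, BHH+24].

**Patterned covariance.** Operator-norm estimation with a known mask is studied in [LV12, CGT12]. The norm $\|w(u)\|_1$ is an overlapping group norm [JAB11]. Grouping vertices by weight, as in Lemma 8, is an idea we take from work on hyperfinite graphs [Ele21]. We know of no earlier determination of the private PCA rate for a general pattern.

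**Lower bounds.** We use fingerprinting [BUV14] in its score form [CWZ23], through a lemma of [KPST26] that builds on [Nar24]. The new part is the construction of a hard prior for an arbitrary graph and eigenvector.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The vector $u_S$ agrees with $u$ on $S$ and is zero elsewhere. The map $\mathcal T_\tau$ zeroes all entries of magnitude at most $\tau$. We let $\mathrm{gap}:=\lambda_1-\lambda_2$. The letters $c,C$ denote universal constants. For a large universal $C_0$, set
$$L:=\Big\lceil C_0\log\frac{nd}{\beta\delta\gamma}\Big\rceil,\qquad \Lambda:=L/\gamma.$$
"With high probability" (w.h.p.) means with probability at least $1-\beta/n^2$. We count eigenvector computations and second-order cone programs as exact polynomial-time operations.

**Concentration and linear algebra.** A random vector $x$ is $1$-sub-Gaussian if $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ for all $u$. It then has mean zero and covariance $\Sigma\preceq I$, and $|\langle u,x\rangle|\le\sqrt L\|u\|$ except with probability $2e^{-L/2}$. In Model 1, expanding in an eigenbasis gives
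$$u^\top\Sigma u\le\lambda_1-\gamma\big(1-\langle u,v\rangle^2\big)\quad\text{whenever }\|u\|\le1.\tag{1}$$

**Lemma 1.** Let $M,M'$ be symmetric with leading unit eigenvectors $x,x'$. If $\mathrm{gap}(M')\ge g$ and $\|M-M'\|\le g/2$, then $d_\pm(x,x')\le\frac4g\|(M-M')x\|$.

*Proof.* Let $P=I-x'x'^\top$. On the range of $P$, Weyl's inequality gives $\lambda_1(M)I-M'\succeq\frac g2I$. Also $(\lambda_1(M)I-M')Px=P(M-M')x$. Conclude using $d_\pm(x,x')\le\sqrt2\|Px\|$. ∎

**Lemma 2.** Suppose $\|z-x\|_\infty\le\theta$. Let $y=\mathcal T_{2\theta}(z)$ and $S=\mathrm{supp}(y)$. Then
$$\langle y,x\rangle\ge\tfrac12\|y\|^2,\qquad\|y\|\ge\tfrac23\|x_S\|,\qquad|y_i-x_i|\le\min\{3\theta,|x_i|\}\ \text{ for all }i.$$

*Proof.* On $S$, we have $|y_i-x_i|\le\theta\le\min\{|y_i|/2,|x_i|\}$. Off $S$, we have $|x_i|\le3\theta$. ∎

**Differential privacy.** Neighboring datasets differ by replacing one sample. An algorithm is $(\epsilon,\delta)$-DP if, on every neighboring pair, its output laws $P,P'$ are *$(\epsilon,\delta)$-close*: $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and vice versa.

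**Fact 1** ([DR14, BBG18], and [KPST26, Fact 3]). Fix neighbors $X,X'$ and $\epsilon\le1$.

1. If $\|f(X)-f(X')\|\le s$, adding Gaussian noise of standard deviation $\frac{2s}\epsilon\sqrt{\log(2/\delta)}$ to each coordinate makes the outputs $(\epsilon,\delta)$-close. If we first multiply $f$ by a uniform sign, then $d_\pm(f(X),f(X'))\le s$ suffices.
2. If $f$ is real and $|f(X)-f(X')|\le s$, bounded Laplace noise gives a *test of $f\le t$* whose outcomes are $(\epsilon/3,\delta/3)$-close. The test always passes when $f\le t$. If it can pass on either dataset, then $f<t+sL/\epsilon$ on both.
3. Running a $(1,\delta)$-DP algorithm on a uniformly random subset of $\lfloor\epsilon m/2\rfloor$ out of $m$ samples is $(\epsilon,\delta)$-DP.

Privacy parameters add under composition. Adaptively chosen $(\epsilon,\delta)$-DP algorithms run on disjoint blocks of samples are jointly $(\epsilon,\delta)$-DP. If a step runs only after a test passes, we need only check its privacy on pairs where the test can pass on at least one dataset. On other pairs, both runs abort.

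**Fact 2** ([KPST26, Lemma 5]). Draw $\theta$ from a prior, then $x_1,\dots,x_n$ i.i.d. from $P_\theta$. Let $y$ be an $(\epsilon,\delta)$-DP function of the samples, and suppose $\mathbb E[\psi(\theta,x_l)\mid\theta]=0$. Set $Z_l=\langle y,\psi(\theta,x_l)\rangle$. Define $Z_l'$ in the same way, but compute $y$ with $x_l$ replaced by a fresh sample. Then
$$\mathbb E\sum_lZ_l\le n\max_l\Big\{2\epsilon\,\mathbb E|Z_l'|+2\sqrt{\delta\,(\mathbb EZ_l^2+\mathbb EZ_l'^2)}\Big\}.$$

## 3 Private Patterned PCA: Algorithms

Algorithm 1 splits the data into blocks of size $b_0:=\lfloor n/(4\Lambda^2)\rfloor$. It accesses them through two subroutines, $\mathsf{Mult}$ and $\mathsf{Rough}$, and each call uses a new block. We assume $n\epsilon\ge\Lambda^{20}$ throughout this section. Otherwise the algorithm returns $e_1$. It also substitutes $e_1$ whenever it is asked to normalize $0$ or $\perp$.

Define the *peeling* of $G$ by $\ell_0:=\lceil\log_2d\rceil$, $U_{\ell_0}:=[d]$, and
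$$U_{\ell-1}:=\{j\in U_\ell:|N(j)\cap U_\ell|\le2^{\ell-1}\},\qquad \ell=\ell_0,\dots,0.$$
Then $U_{-1}=\emptyset$, and $|N(j)\cap U_\ell|\le2^\ell$ for all $j\in U_\ell$.

> **Algorithm 1:** $\mathsf{PatternPCA}$
>
> 1. For $\ell=0,\dots,\ell_0$:
>    - $y\leftarrow\mathcal T_{2\theta_\ell}(\mathsf{Rough}(U_\ell,2^\ell))$, where $\theta_\ell:=\Lambda^62^{\ell/2}/(n\epsilon)$.
>    - $y\leftarrow\mathsf{Power}(y/\|y\|)$, run on samples whose coordinates outside $U_\ell$ are set to zero.
>    - $u_\ell\leftarrow\mathsf{Shrink}(y)$ and $q_\ell\leftarrow\langle u_\ell,\mathsf{Mult}(u_\ell)\rangle$.
> 2. Let $u$ be the $u_\ell$ with the largest $q_\ell$. Return $\mathsf{Power}(u/\|u\|)$.

### 3.1 Refining a warm start

**Lemma 3.** For every public $u$, there is an $(\epsilon,\delta)$-DP procedure $\mathsf{Mult}(u)$ on one block with the following guarantee. If the samples are $1$-sub-Gaussian with covariance $\Sigma$ supported on $G$, then w.h.p.
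$$\|\mathsf{Mult}(u)-\Sigma u\|\le\Lambda^6\Psi(u).$$

*Proof.* Write $w=w(u)$ and $W=\|w\|_1$. The statistic $f_i(x):=x_i\langle x,u_{N(i)}\rangle$ has mean $(\Sigma u)_i$, because $\Sigma$ is supported on $G$. Clip it to $[-Lw_i,Lw_i]$ and average over the block. Then add independent Gaussian noise of standard deviation $4L^{3/2}\sqrt{w_iW}/(b_0\epsilon)$ to coordinate $i$.

*Privacy.* Coordinates with $w_i=0$ vanish identically. Divide each other coordinate by $\sqrt{w_iW}$. The sensitivity becomes at most $\frac{2L}{b_0}(\sum_iw_i/W)^{1/2}=2L/b_0$, and Fact 1 applies.

*Utility.* W.h.p. nothing is clipped, and the noise has norm at most $4L^2W/(b_0\epsilon)$. Each $f_i/w_i$ is a product of two $1$-sub-Gaussian variables. By Bernstein's inequality, the sampling error in coordinate $i$ is w.h.p. at most $Cw_i\sqrt{L/b_0}$. Substituting $b_0$ gives the claim. ∎

For a unit vector $y$, let
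$$\mathsf{Shrink}(y)\in\arg\min_u\big\{\|y-u\|+\Lambda^8\Psi(u)\big\}.$$
The procedure $\mathsf{Power}$ repeats the following step $\lceil\Lambda\rceil$ times: replace $y$ by $\mathsf{Mult}(\mathsf{Shrink}(y))$ and normalize. The next lemma shows that shrinking removes very little of any direction on which $R$ is small.

**Lemma 4.** Let $y,v$ be unit vectors, and let $u=\mathsf{Shrink}(y)$ and $a=\Lambda^8R(v)$. Let $\perp$ denote the component orthogonal to $v$, and put $s=\|y_\perp\|$. Then
$$\|u\|\le1,\qquad|\langle y-u,v\rangle|\le a,\qquad\|u_\perp\|\le s+a,\qquad\Lambda^8\Psi(u)\le\min\{1,s+a\}.$$

*Proof.* Let $u^\star$ attain $R(v)$. Comparing $u$ with the candidates $0$ and $\langle y,v\rangle u^\star$ gives the last claim.

Let $p=y-u$. The other claims are trivial if $p=0$. Otherwise, optimality says that $p/\|p\|$ is a subgradient at $u$ of the norm $\Lambda^8\Psi$. Hence $\langle p,u\rangle\ge0$ and $|\langle p,u^\star\rangle|\le\|p\|\Lambda^8\Psi(u^\star)$. It follows that $\|u\|^2+\|p\|^2\le1$ and $|\langle p,v\rangle|\le a\|p\|$. Finally,
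$$\|u_\perp\|^2=\|u\|^2-\langle y-p,v\rangle^2\le s^2-\|p\|^2+2a\|p\|\le s^2+a^2.\qquad∎$$

**Lemma 5.** Suppose the samples follow Model 1 with gap $g=\gamma/2$, that $R(v)\le\Lambda^{-10}$, and that $|\langle y,v\rangle|\ge1/\Lambda$. Then w.h.p. $d_\pm(\mathsf{Power}(y),v)\le\Lambda^9R(v)$.

*Proof.* Choose the sign of $v$ so that $r:=\langle y,v\rangle\ge1/\Lambda$. Let $\lambda=\lambda_1\in[g,1]$ and $\eta=\Lambda^{-2}$, and define $a,s$ as in Lemma 4. Then $a\le\eta\le gr/16$.

By Lemmas 3 and 4, one step produces $y'=\Sigma u+\xi$ with $\|\xi\|\le\eta(s+a)$. Therefore
$$\langle y',v\rangle\ge\lambda(r-a)-2\eta\ge(\lambda-g/4)\,r,\qquad\|y'_\perp\|\le(\lambda-3g/4)(s+a).$$
Let $t=s/r$ be the tangent of the current angle to $v$, and let $t'$ be the next one. Since $1/r\le1+t$,
$$t'\le(1-g/2)\big(t+a(1+t)\big)\le(1-g/4)\,t+a.$$
In particular $t'\le\max\{t,1/4\}$, so the condition $r\ge1/\Lambda$ persists. After $\lceil\Lambda\rceil$ steps, the tangent is at most $4a/g+\Lambda e^{-L/8}$. This is at most $\Lambda^9R(v)$, because $R(v)\ge n^{-1/2}$. The tangent bounds $d_\pm$. ∎

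### 3.2 Releasing a rough eigenvector

On a subgraph of degree $\kappa$, one sample out of $b$ can move the empirical eigenvector by about $\kappa/b$. A typical sample moves it by only about $\sqrt\kappa/b$. We need the smaller bound, and we enforce it by filtering.

**Lemma 6.** Suppose $|N(j)\cap U|\le\kappa$ for all $j\in U$. There is a polynomial-time $(\epsilon,\delta)$-DP procedure $\mathsf{Rough}(U,\kappa)$ on one block with the following guarantee.

Let $\Sigma_U$ be $\Sigma$ with all entries outside $U\times U$ zeroed, and let $\tilde v$ be its leading eigenvector. Suppose $\mathrm{gap}(\Sigma_U)\ge\gamma/2$ and $n\epsilon\ge\Lambda^6\kappa$. Then w.h.p. there is a unit vector $x$ for which the output $z$ satisfies
$$d_\pm(x,\tilde v)\le\Lambda^6\sqrt{\frac\kappa{n\epsilon}},\qquad\|z-x\|_\infty\le\frac{\Lambda^6\sqrt\kappa}{n\epsilon}.$$

*Proof.* Return $\perp$ if $n\epsilon<\Lambda^6\kappa$. Otherwise, by Fact 1, it suffices to give a $(1,\delta)$-DP procedure on $b=\lfloor\epsilon b_0/2\rfloor$ samples. Note that $b\ge n\epsilon/(32\Lambda^2)\ge\Lambda^4\kappa/32$.

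Clip all sample entries to $[-\sqrt L,\sqrt L]$. Let $M_i$ be $x_ix_i^\top$ restricted to the entries $(j,j')\in U\times U$ with $j'\in N(j)$. Then $\|M_i\|\le K:=L\kappa$. For $S\subseteq[b]$, define
$$M(S):=\frac1b\sum_{i\in S}M_i,\qquad\rho(S):=\max_{i\in S}\|M_i\,v(S)\|,$$
where $v(S)$ is a leading unit eigenvector of $M(S)$.

Let $S_0=[b]$, and obtain $S_{j+1}$ from $S_j$ by deleting an index that attains $\rho(S_j)$. Set $B_t:=2L\sqrt\kappa\,(1+t/L)$. The *score* is the least integer $t\in[0,L)$ such that $\rho(S_j)\le B_t$ for some $j\le t$. The first such $S_j$ is the *witness*. If there is no such $t$, the score is $L$.

The procedure tests $\mathrm{gap}(M([b]))\ge\gamma/4$ with sensitivity $4K/b$. It then tests $\text{score}\le0$ with sensitivity $1$. If either test fails, it returns $\perp$. Otherwise it releases $v(S)$ for the witness $S$, with a uniform sign and Gaussian noise. The noise is calibrated to $(1/3,\delta/3)$ and sensitivity $4\omega B_0$, where $\omega:=32L/(\gamma b)$. Our bound on $b$ gives $K\omega\le1/(4L)$.

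*Privacy.* Fix neighbors $X,X'$ that differ at index $i^\star$, such that the first test can pass on one of them. Primes refer to $X'$. On both datasets, $M(S)$ has gap at least $\gamma/8$ whenever $S$ omits at most $2L$ indices. For such sets $T\subseteq S$ with $|S\setminus T|\le L$, Lemma 1 gives
$$d_\pm(v(S),v(T))\le\omega\rho(S).\tag{2}$$

We claim that the two scores differ by at most $1$. By symmetry, it suffices to suppose that $X$ has score $t\le L-2$, with witness $S$, and show that $X'$ has score at most $t+1$.

Let $T=S\setminus\{i^\star\}$. The datasets agree on $T$. Suppose a set $S'\supseteq T$ in the deletion sequence of $X'$ has $\rho':=\rho'(S')>B_{t+1}$. Applying (2) on each dataset, every $i\in T$ satisfies
$$\|M_iv'(S')\|\le\rho(S)+K\omega\big(\rho(S)+\rho'\big)\le B_t+\frac{\rho'}{2L}<\rho'.$$
The last step uses $B_t\le(1-\frac1{2L})B_{t+1}$. So the next deleted index lies outside $T$. Only $t+1$ indices can lie outside $T$, so within $t+1$ deletions the sequence reaches a set with $\rho'\le B_{t+1}$. This proves the claim.

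If the second test can also pass, both scores are below $L$. Let $S,S'$ be the witnesses. Applying (2) with $T=(S\cap S')\setminus\{i^\star\}$ gives $d_\pm(v(S),v'(S'))\le4\omega B_0$. Fact 1 and composition give $(1,\delta)$-DP.

*Utility.* Clipping changes each entry of $\mathbb Exx^\top$ by at most $Ce^{-L/4}\le1/(nd)$. In particular, the clipped second moment matrix has norm at most $2$. For a unit $u$, it follows that
$$\mathbb E\|M_iu\|^2\le L\sum_{j\in U}\mathbb E\langle x_i,u_{N(j)\cap U}\rangle^2\le2L\kappa.$$
The matrix Bernstein inequality [Tro12] now gives, w.h.p.,
$$\|M([b])-\Sigma_U\|\le CL\sqrt{\kappa/b}\le\gamma/8.$$
So the first test passes. By Lemma 1, $v([b])$ is within the stated distance of $\pm\tilde v$.

W.h.p. no sample is clipped. Since $v([b]\setminus\{i\})$ is independent of $x_i$, the sub-Gaussian tail bound gives $\|M_iv([b]\setminus\{i\})\|\le L\sqrt\kappa$ for all $i$, w.h.p. By (2),
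$$\rho([b])\le L\sqrt\kappa+K\omega\rho([b]).$$
Hence $\rho([b])\le B_0$, the score is $0$, and the witness is $[b]$. The noise entries are w.h.p. $O(\omega B_0L)$, which is within the stated bound. ∎

### 3.3 Finding a warm start

We now show that one layer of the peeling supplies the correlation required by Lemma 5.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP and runs in polynomial time. Under Model 1, suppose that $R(v')\le\Lambda^{-20}$ for every $v'\in\mathcal V(G,\gamma/2)$ with $\langle v,v'\rangle^2\ge7/8$. Then with probability at least $1-\beta$,
$$d_\pm(\hat v,v)\le\Lambda^9R(v).$$

*Proof.* The algorithm makes at most $4\Lambda^2$ private calls on disjoint blocks, so it is private. Since $R(v)\ge\min\{1,1/(n\epsilon)\}$, the hypothesis implies $n\epsilon\ge\Lambda^{20}$. By a union bound, the guarantees of all calls used below hold together with probability at least $1-\beta$.

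*Choosing a layer.* Let $\lambda^{(\ell)}=\lambda_1(\Sigma_{U_\ell})$. These numbers increase from $\lambda^{(-1)}=0$ to $\lambda^{(\ell_0)}=\lambda_1\ge\gamma$ in at most $L$ steps. Take the largest $\ell$ with $\lambda^{(\ell)}-\lambda^{(\ell-1)}\ge\gamma/(8L)$. Then $\lambda^{(\ell)}\ge\lambda_1-\gamma/8$.

Let $\tilde v$ be the leading eigenvector of $\Sigma_{U_\ell}$. By interlacing, this matrix has gap at least $\gamma/2$. By (1), $\langle\tilde v,v\rangle^2\ge7/8$. The hypothesis therefore gives $R(\tilde v)\le\Lambda^{-20}$.

Put $\kappa=2^\ell$, $D=U_\ell\setminus U_{\ell-1}$ and $m=\|\tilde v_D\|$. The vector $\tilde v-\tilde v_D$ is supported on $U_{\ell-1}$, so
$$\lambda^{(\ell-1)}\ge(\tilde v-\tilde v_D)^\top\Sigma(\tilde v-\tilde v_D)\ge\lambda^{(\ell)}-2m^2.$$
Thus $m^2\ge1/(16\Lambda)$.

*The layer is affordable.* Let $u$ attain $R(\tilde v)$. Each $i\in U_\ell$ has $|N(i)\cap D|\le\kappa$. Each $j\in D$ lies in $N(i)$ for more than $\kappa/2$ indices $i\in U_\ell$. Sum the two inequalities
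$$w_i(u)\ge\frac{\|u_{N(i)\cap D}\|_1}{\sqrt\kappa},\qquad w_i(u)\ge\frac{\|u_{N(i)\cap D}\|^2}{\|u_D\|}$$
over $i\in U_\ell$. This gives
$$\max\Big\{\frac{\sqrt\kappa}2\|u_D\|_1,\ \frac\kappa2\|u_D\|\Big\}\le\|w(u)\|_1\le\Lambda^{-20}n\epsilon.\tag{3}$$
Since $\|u_D\|\ge m/2$, we get $\kappa\le\Lambda^{-19}n\epsilon$. So Lemma 6 applies. After matching signs, its unit vector $x$ satisfies $\|x-\tilde v\|\le\Lambda^{-3}$.

*Thresholding keeps the layer.* Let $y$ be the thresholded output and let $S$ be its support. By Lemma 2, $|x_i|\le3\theta_\ell$ off $S$. In the next bound, the factors $\sqrt\kappa$ in $\theta_\ell$ and in (3) cancel:
$$\|x_{D\setminus S}\|^2\le3\theta_\ell\|u_D\|_1+\|x-u\|\le6\Lambda^{-14}+\Lambda^{-3}+\Lambda^{-20}.$$
Hence $\|x_S\|\ge m/2$. Lemma 2 now gives
$$\langle y/\|y\|,\tilde v\rangle\ge m/6-\Lambda^{-3}\ge1/\Lambda.$$

*Selection.* By Lemma 5 applied to $\Sigma_{U_\ell}$, the call to $\mathsf{Power}$ at this layer ends within $\Lambda^{-11}$ of $\pm\tilde v$. By Lemma 4, $u_\ell$ is within $\Lambda^{-5}$ of $\pm\tilde v$. Therefore $u_\ell^\top\Sigma u_\ell\ge\lambda_1-\gamma/4$.

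At every layer $j$, Lemmas 3 and 4 give $|q_j-u_j^\top\Sigma u_j|\le\Lambda^{-2}$. So the vector $u$ selected in Step 2 has $\|u\|\le1$ and $u^\top\Sigma u\ge\lambda_1-\gamma/2$. By (1), $\langle u,v\rangle^2\ge1/2$. A final application of Lemma 5 proves the theorem. ∎

## 4 Private Patterned PCA: Lower Bounds

In this section $G$ has no isolated vertices. Fix $0\preceq\Sigma\preceq I$ supported on $G$, with gap at least $\gamma$ and leading eigenpair $(\lambda,v)$. Write $R=R(v)$.

We will perturb row $i$ of $\Sigma$ by at most $t_i$, in the direction of $v$ restricted to a set $B_i\subseteq N(i)$. The total perturbation must have small operator norm, move $v$ by about $R$, and be hard to estimate. The following lemma achieves all three.

**Lemma 7.** There are a set $\mathcal I\subseteq[d]$, sets $B_i\subseteq N(i)$ with $m_i:=\|v_{B_i}\|>0$, and numbers $t_i>0$, for $i\in\mathcal I$, such that the following hold.

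1. For every $j$, $\sum_{i:j\in B_i}t_i^2\le2$.
2. $a_0^2:=\sum_it_i^2m_i^2\ge R^2/16$, and $\sum_it_i^2v_i^2\le a_0^2$.
3. For every $i\in\mathcal I$, $t_i^2\le\frac1n+\frac R{n\epsilon m_i}$.
4. For every $i\in\mathcal I$, either $v_i^2\le\frac13$, or $v_i^2\le\frac12$ and $i\in B_i$.

*Proof.* Relabel so that $|v_1|\ge|v_2|\ge\cdots$. Give each $j$ a load $\ell_j$, initially $0$. For $i=2,\dots,d$ in turn, let $B_i=\{j\in N(i):\ell_j<1\}$. If $m_i>0$, put $i$ in $\mathcal I$, set
$$t_i^2=\min\Big\{1,\ \frac1n+\frac R{n\epsilon m_i}\Big\},$$
and add $t_i^2$ to the load of each $j\in B_i$. Otherwise set $t_i=0$.

Items 1 and 3 are immediate. Item 4 follows from the ordering and $2\in B_2$.

The final loads satisfy $a_0^2=\sum_j\ell_jv_j^2$. They also satisfy $t_i^2\le\ell_i$, because either $i\in B_i$ or $\ell_i\ge1$. This proves the second part of Item 2.

Let $J=\{j:\ell_j<1\}$ and $u=v_J$, so that $\|v-u\|\le a_0$. For $i\ge2$ we have $N(i)\cap J\subseteq B_i$, and this intersection is empty if $t_i=1$. In all cases,
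$$t_i^2m_i^2\ge\frac{w_i(u)^2}n+\frac{R\,w_i(u)}{n\epsilon}.$$
Every vertex lies in some $N(i)$ with $i\ge2$, since vertex $1$ is not isolated. Hence $w_1(u)^2\le\|u\|^2\le\sum_{i\ge2}w_i(u)^2$. Summing over $i$ gives
$$\frac{\|w(u)\|_2^2}n+\frac{R\,\|w(u)\|_1}{n\epsilon}\le2a_0^2.$$
Using this $u$ in Definition 1 gives $R\le(1+\sqrt2)a_0+2a_0^2/R$. This forces $a_0\ge R/4$. ∎

**Construction 1.** Let $\zeta=c_1\gamma$ for a small constant $c_1$, and let $a=\zeta R$. Multiply all the $t_i$ of Lemma 7 by $a/a_0\le4\zeta$, so that now $\sum_it_i^2m_i^2=a^2$. For $i\in\mathcal I$, draw $\theta_i$ independently and uniformly from $[-t_i,t_i]$. With $b_i:=v_{B_i}/m_i$, set
$$F_\theta:=\sum_i\theta_ie_ib_i^\top,\qquad E_\theta:=F_\theta+F_\theta^\top,\qquad\Sigma_\theta:=\Sigma+\frac\gamma{16}I+E_\theta.$$
The samples are drawn i.i.d. from $\mathcal N(0,\Sigma_\theta)$.

The matrix $\Sigma_\theta$ is supported on $G$. By Item 1,
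$$\|F_\theta x\|^2\le\sum_it_i^2\|x_{B_i}\|^2\le32\zeta^2\|x\|^2.$$
So $\|E_\theta\|\le12\zeta$. For small $c_1$, it follows that $\Sigma_\theta\succeq\frac\gamma{32}I$ and $\|\Sigma_\theta-\Sigma\|\le\gamma/8$. By Lemma 1, the suitably signed leading eigenvector $v_\theta$ of $\Sigma_\theta$ satisfies
$$\|v_\theta-v\|\le8\|E_\theta v\|/\gamma.\tag{4}$$

**Theorem 2.** Let $\delta\le\epsilon^2/d$. For every $(\epsilon,\delta)$-DP algorithm, there is a covariance $\Sigma'$ supported on $G$, with leading eigenvector $v'$, such that
$$\|\Sigma'-\Sigma\|\le\gamma/8,\qquad d_\pm(v',v)\le R(v)/2,$$
and the output on $n$ samples from $\mathcal N(0,\Sigma')$ satisfies $d_\pm(\hat v,v')>c\gamma R(v)$ with probability more than $1/3$.

*Proof.* Fix a large constant $C_1$. It suffices to prove the theorem with $1/C_1^2$ in place of $1/3$. Indeed, suppose an algorithm succeeds with probability $2/3$. Run it on a constant number of disjoint batches, and return the output with least median distance to the others. This reduces the failure probability to $1/C_1^2$, at most triples the error, and decreases $R$ by at most a constant factor.

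Use Construction 1, and call $\theta$ *typical* if $\|E_\theta v\|\le C_1a$. For small $c_1$, (4) shows that every typical $\Sigma_\theta$ satisfies the two displayed constraints. Suppose, for contradiction, that on every typical $\theta$ the error is at most $c_2a$ with probability at least $1-1/C_1^2$. Here $c_2$ is a small constant.

Choose the sign of $\hat v$ so that $\langle\hat v,v\rangle\ge0$. Let $y$ be the projection of $(\lambda I-\Sigma)\hat v$ onto the centered ball of radius $C_1a$. Then $y$ is $(\epsilon,\delta)$-DP. Let $z:=F_\theta v$, so that $z_i=\theta_im_i$ and $\|z\|\le a$. We bound $\mathbb E\langle y,z\rangle$ from both sides.

*Accuracy forces correlation.* Let $P=I-vv^\top$. We have $E_\theta v=z+\sum_i\theta_iv_ib_i$ and $\langle v,E_\theta v\rangle=2\langle v,z\rangle$. Independence and Item 2 give $\mathbb E\|E_\theta v\|^2\le2a^2$. Independence, Item 4 and $m_i\le1$ give
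$$\mathbb E\langle PE_\theta v,z\rangle=\sum_i\frac{t_i^2}3\big(m_i^2+v_i^2\mathbf 1\{i\in B_i\}-2m_i^2v_i^2\big)\ge\frac{a^2}9.\tag{5}$$

The eigenvector equation for $v_\theta$ reads $(\lambda I-\Sigma)v_\theta=(E_\theta-\mu I)v_\theta$, for some $|\mu|\le\|E_\theta\|$. Applying $P$ gives
$$(\lambda I-\Sigma)v_\theta=PE_\theta v+P(E_\theta-\mu I)(v_\theta-v).$$
By (4), the last term has norm at most $192c_1\|E_\theta v\|$. So when $\theta$ is typical and the algorithm succeeds,
$$\|y-PE_\theta v\|\le(c_2+192c_1C_1)\,a.$$
By Markov's inequality, the complementary event has probability at most $3/C_1^2$. By Cauchy–Schwarz, it contributes at most $6a/C_1$ to $\mathbb E\|y-PE_\theta v\|$. This expectation is therefore at most $a/18$ for suitable constants. With (5) and $\|z\|\le a$, we obtain
$$\mathbb E\langle y,z\rangle\ge a^2/18.\tag{6}$$

*Sampling and privacy limit correlation.* Let $s(x)$ be the gradient in $\theta$ of the log-density of $\mathcal N(0,\Sigma_\theta)$. It has mean zero given $\theta$. Since $\|F_\xi\|_F=\|\xi\|$ for all $\xi$, the Gaussian Fisher information formula gives
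$$\mathbb E\big[\langle\xi,s(x)\rangle^2\mid\theta\big]=\tfrac12\big\|\Sigma_\theta^{-1/2}E_\xi\Sigma_\theta^{-1/2}\big\|_F^2\le C\|\xi\|^2/\gamma^2.\tag{7}$$

For smooth $f$, integration by parts gives $\mathbb E[\theta_if(\theta)]=\mathbb E[\frac12(t_i^2-\theta_i^2)\partial_if(\theta)]$. Apply this to $f=\mathbb E[y_i\mid\theta]$. We get
$$\mathbb E\langle y,z\rangle=\sum_{l=1}^n\mathbb E\langle y,\psi(x_l)\rangle,\qquad\psi_i(x):=\tfrac12m_i(t_i^2-\theta_i^2)s_i(x).$$

By Item 3, we can partition $\mathcal I$ into $\mathcal I_1$ and $\mathcal I_2$ so that
$$t_i^2\le\frac{32\zeta^2}n\ \text{ on }\mathcal I_1,\qquad m_it_i^2\le\frac{32\zeta a}{n\epsilon}\ \text{ on }\mathcal I_2.$$
By Cauchy–Schwarz, conditional independence and (7), the coordinates in $\mathcal I_1$ contribute at most
$$C_1a\Big(\frac{Cn}{\gamma^2}\sum_{i\in\mathcal I_1}m_i^2t_i^4\Big)^{1/2}=O(C_1c_1)\,a^2.$$

For $\mathcal I_2$, apply Fact 2 to the restriction of $\psi$ to $\mathcal I_2$. By (7) and $\|y\|\le C_1a$,
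$$\sqrt{\mathbb EZ_l'^2}=O\Big(\frac{C_1c_1a^2}{n\epsilon}\Big),\qquad\sqrt{\mathbb EZ_l^2}=O\Big(\frac{C_1c_1a^2\sqrt d}{n\epsilon}\Big).$$
Since $\sqrt{\delta d}\le\epsilon$, these coordinates also contribute $O(C_1c_1)a^2$. For small $c_1$, this contradicts (6). ∎

**Corollary 1.** Let $G$ have no isolated vertices, and let $\gamma\le1/2$, $\delta\le\epsilon^2/d$ and $\beta=1/3$. Let $\alpha^\star$ be the infimum of the errors achievable in Problem 1, uniformly over Model 1. Then
$$c\gamma R^\star(G,2\gamma)\le\alpha^\star\le2\Lambda^{20}R^\star(G,\gamma/2).$$

*Proof.* For the lower bound, apply Theorem 2 with gap $2\gamma$, and rescale the samples by $\sqrt{8/9}$. By Weyl's inequality, $\mathcal N(0,\frac89\Sigma')$ lies in Model 1 with gap $\gamma$. For the upper bound, apply Theorem 1 if $R^\star(G,\gamma/2)\le\Lambda^{-20}$. Otherwise the bound is trivial. ∎

## 5 Expanders and the Curse of Dimensionality

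Call $S\subseteq[d]$ an *$h$-expander* if every $T\subseteq S$ with $|T|\le|S|/2$ has at least $h|T|$ edges to $S\setminus T$. Singletons qualify. Recall that $X(G,h)$ is the largest size of an $h$-expander. We first show that, in the absence of large expanders, an eigengap forces the eigenvector to be nearly sparse.

**Lemma 8.** Let $\eta\in(0,1/2)$ and $h=\exp(-Ck/(\gamma\eta))$. For every $v\in\mathcal V(G,\gamma)$, there is a set $P$ with $|P|\le X(G,h)$ and $\|v_P\|^2\ge1-\eta$.

*Proof.* Write $\pi_P=\|v_P\|^2$. For a partition of $[d]$, let its *cost* be the sum of $|v_iv_j|$ over ordered adjacent pairs $(i,j)$ in different parts. Since $\lambda_1I-\Sigma\succeq\gamma(I-vv^\top)$ and $|\Sigma_{ij}|\le1$,
$$\gamma\sum_P\pi_P(1-\pi_P)\le\sum_Pv_P^\top(\lambda_1I-\Sigma)v_P=\sum_{P\ne P'}v_P^\top\Sigma v_{P'}\le\text{cost}.$$
So any partition of cost at most $\gamma\eta$ has a part with $\pi_P\ge1-\eta>1/2$. It suffices to build such a partition in which every part has size at most $X(G,h)$ or mass at most $1/2$.

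*Grouping by weight.* Make each zero coordinate a singleton. Group the other coordinates into *bands*, according to the position of $\log|v_i|$ in a randomly shifted grid of width $r=2k/(\gamma\eta)$. A pair is separated with probability at most $\big|\log|v_i/v_j|\big|/r$. Also $xy|\log(x/y)|\le(x^2+y^2)/2$ for $x,y>0$. So some shift has cost at most $k/r=\gamma\eta/2$.

Let $W=e^{2r}$. Within a band $B$, every coordinate has $v_i^2\le W\pi_B/|B|$.

*Cutting each band.* While some part $S\subseteq B$ has more than $\max\{X(G,h),|B|/(2W)\}$ vertices, it is not an $h$-expander. Split off a set $T$ with $|T|\le|S|/2$ and fewer than $h|T|$ edges to $S\setminus T$. Charge $h$ to each vertex of $T$.

Each charge at least halves the part containing the vertex, so each vertex is charged at most $\log_2(4W)$ times. Over all bands, the added cost is at most $2hW\log_2(4W)\le\gamma\eta/2$. Finally, a part with at most $|B|/(2W)$ vertices has mass at most $1/2$. ∎

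**Theorem 3.** Let $G$ be any graph with $|N(i)|\le k$ for all $i$.

1. There is a polynomial-time algorithm that knows $k$ and $\gamma$, but not $G$, and solves Problem 1 under Model 1 with
$$n=\widetilde O\Big(\frac{k^2}{\gamma^2\alpha^2}+\frac{k\sqrt{X(G,h)}}{\gamma\alpha\epsilon}\Big),\qquad h=\exp\Big(-\frac{Ck}{\gamma\alpha^2}\Big).$$
2. Let $h\in(0,1]$ satisfy $X(G,h)\ge2$. Suppose $\gamma,\alpha\le ch^2/k^2$, $\beta\le1/3$ and $\delta\le\epsilon^2/d$. Then every algorithm for Problem 1 under Model 1, even one that knows $G$, needs $n\ge\sqrt{X(G,h)}/\epsilon$.

*Proof. Upper bound.* Clip all sample entries to $[-\sqrt L,\sqrt L]$, and let $M$ be the empirical second moment matrix. Its entries have sensitivity $s=2L/n$. Set $\tau=C(\sqrt{L/n}+L^2/(n\epsilon))$. The stated $n$ ensures $k\tau\le\gamma/16$. If this inequality fails, return $e_1$.

Let $q$ be the maximum over rows of the $(k+1)$-st largest absolute entry of $M$, with $q=0$ if $k\ge d$. Test $q\le\tau/2$ with sensitivity $s$. On any pair of neighbors where this test can pass, both have $q\le\tau$.

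Let $\tilde M$ be $M$ soft-thresholded at $\tau$. On such a pair, both versions of $\tilde M$ have at most $k$ nonzeros per row, so they differ by at most $2ks$ in operator norm. Test $\mathrm{gap}(\tilde M)\ge\gamma/2$ with sensitivity $4ks$. Where this test can pass, both gaps are at least $\gamma/4$. By Lemma 1, the leading eigenvector $x$ of $\tilde M$ then has sensitivity $32ks/\gamma$ in $d_\pm$.

If both tests pass, release $x$ with a uniform sign and Gaussian noise calibrated to $(\epsilon/3,\delta/3)$. Call the result $z$. By Fact 1, the procedure is $(\epsilon,\delta)$-DP. W.h.p. the noise entries are at most $\theta=CkL^2/(\gamma n\epsilon)$. Return the normalization of $y=\mathcal T_{2\theta}(z)$.

W.h.p. nothing is clipped and all entries of $M-\Sigma$ have magnitude at most $\tau/2$. Then $\tilde M$ is supported on $G$, $\|\tilde M-\Sigma\|\le2k\tau$, and both tests pass. Lemma 1 gives $d_\pm(x,v)\le8k\tau/\gamma$. Take $P$ from Lemma 8 with $\eta=\alpha^2/16$. By Lemma 2,
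$$d_\pm(y,v)\le3\theta\sqrt{|P|}+\frac\alpha4+\frac{16k\tau}\gamma\le\frac\alpha2.$$
Normalizing at most doubles this error.

*Lower bound.* Let $S$ be an $h$-expander of size $X(G,h)$, with Laplacian $\mathcal L$. Set all coordinates outside $S$ to zero, and on $S$ take $\Sigma=I-\mathcal L/(2k)$. By Cheeger's inequality [Moh89], the second smallest eigenvalue of $\mathcal L$ is at least $h^2/(2k)$. So $\Sigma$ has gap at least $h^2/(4k^2)$, and $v=\mathbf 1_S/\sqrt{|S|}$.

For every $u$,
$$\|w(u)\|_1\ge\|u\|_1\ge\sqrt{|S|}\,\langle u,v\rangle\ge\sqrt{|S|}\,(1-\|u-v\|).$$
Hence $R(v)=1$ whenever $n\epsilon<\sqrt{|S|}$. Apply Theorem 2 to $G[S]$, rescaling as in Corollary 1. ∎

**Remark 1.** An $s$-vertex graph excluding a fixed minor has a balanced vertex separator of size $O(\sqrt s)$ [AST90]. So $X(G,h)=O(k^2/h^2)$ for such $G$. For constant $k,\gamma,\alpha$, Theorem 3 then gives $\widetilde O(1/\epsilon)$ samples.

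**Remark 2.** The constant gap matters in Theorem 3. Let $A$ be the adjacency matrix of the complete binary tree of depth $H$, and let $\Sigma=(I+A/3)/2$. The top two eigenvalues of $A$ are $2\sqrt2\cos\frac\pi{H+2}$ and $2\sqrt2\cos\frac\pi{H+1}$, so the gap is $\Theta(H^{-3})$. The leading eigenvector spreads squared mass $\Theta(H^{-3})$ evenly over the leaves. By Theorem 2, even a tree can require $\Omega(\sqrt d/\epsilon)$ samples when the gap and the error are inverse polylogarithmic.

## References

[ALNP24] M. Aumüller, C. Lebeda, B. Nelson, R. Pagh. PLAN: Variance-aware private mean estimation. *PoPETs*, 2024.

[AST90] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

[BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

[BHH+24] G. Brown et al. Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*, 2024.

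[BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

[BL08] P. Bickel, E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. *Inf. Inference*, 2012.

[CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[CXZ24] T. T. Cai, D. Xia, M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820.

[DJY+24] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. *NeurIPS*, 2024.

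[DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[dN25] T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. *STOC*, 2014.

[Ele21] G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.*, 2021.

[HP14] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

[HR13] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. *STOC*, 2013.

[JAB11] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR*, 2011.

[KPST26] S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. *COLT*, 2026. arXiv:2606.21951.

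[LKJO22] X. Liu, W. Kong, P. Jain, S. Oh. DP-PCA: Statistically optimal and differentially private PCA. *NeurIPS*, 2022.

[LV12] E. Levina, R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 2012.

[Moh89] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 1989.

[Nar24] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. 2024.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[YZ13] X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. *JMLR*, 2013.

[Zha26] Z. Zhang. Improved private sparse covariance estimation with multiscale threshold tests. arXiv:2609.22783.

## Appendix A. The Entries of Table 1

**Upper bounds.** We always have $\|w(u)\|_2\le\sqrt k\|u\|$. If $w(u)$ has at most $s$ nonzero entries, then $\|w(u)\|_1\le\sqrt{ks}\|u\|$. A simple eigenvector is supported on one connected component. Taking $u=v$ and using that component's size and degree handles every entry except banded and lattice patterns.

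In those patterns, the vertices form a box in $\mathbb Z^D$ for fixed $D$, and are adjacent when they lie within a given $\ell_\infty$ distance. Choose $j$ with $|v_j|\ge d^{-1/2}$. Let $t=\lceil\Lambda\rceil$ and $u=(\Sigma/\lambda_1)^te_j/v_j$. Then $\|u-v\|\le\sqrt d(1-\gamma)^t\le1/n$. The vector $w(u)$ is supported within graph distance $t+1$ of $j$, so we may take $s=O(kt^D)$.

**Lower bounds.** Suppose $\|w(u)\|_2\ge A\langle u,v\rangle$ and $\|w(u)\|_1\ge B\langle u,v\rangle$ for all $u$. Since $\langle u,v\rangle\ge1-\|u-v\|$, it follows that
$$R(v)\ge\min\Big\{1,\ \frac A{\sqrt n}+\frac B{n\epsilon}\Big\}.$$

In any graph, take $\Sigma=e_je_j^\top$ with $|N(j)|=k$. This gives $A=\sqrt k$ and $B=k$.

Now consider a $(k-1)$-regular component on $s$ vertices whose normalized adjacency matrix $\bar A$ has constant gap. Take $\Sigma=(I+\bar A)/2$ on it, so that $v$ is constant there. For $u$ supported on the component, $\|w(u)\|_2=\sqrt k\|u\|$ and $\|w(u)\|_1\ge\sqrt k\|u\|_1$. This gives $A=\sqrt k$ and $B=\sqrt{ks}$. Together, these two constructions match every row of the table.
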